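# Negative Dependence and Convergence Time of Move-to-Set Suggestions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Move-to-set suggests popular items by replacing a random suggested item whenever a user selects an unsuggested one. We ask whether suggested items can reinforce one another before this rule reaches its steady state. With Poisson user arrivals they cannot: although the rule is an asymmetric exclusion process, the suggestion set is strongly Rayleigh at all times. This yields a transient analysis that needs no assumption on item popularity. A fluid model predicts all suggestion probabilities with total error at most 2, at every time and for every system size. When at most half of the items are suggested, we determine the spectral gap and the mixing time up to absolute constants. We also locate the mixing time within $O(\log\log s)$ relaxation times, where $s$ is the number of suggestions. For Zipf popularity this proves cutoff, with an explicit constant. The results also apply to caches with random replacement.

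**Index Terms**—Popularity ranking, move-to-set, random replacement, exclusion process, negative dependence, mean field, cutoff.

## 1 Introduction

We study how the items in a suggestion list depend on one another while the list is still being learned. The setting is that of Vojnović, Cruise, Gunawardena, and Marbach [19]. A system suggests a few items, such as tags for a Web page, and some users imitate the suggestions. Those authors showed that suggesting the most selected items lets an item reinforce itself. One of their remedies is move-to-set (`M2S`). They found its limit distribution, observed that it is an exclusion process, and left its speed of convergence open.

Under `M2S`, can suggested items reinforce *one another*? That is, can the presence of one item make the presence of another more likely? There is a reason to expect so. When a popular item is missing from the list, evictions become frequent, and all suggested items are at risk together. The answer also depends on the eviction rule: if the oldest item is evicted, then the two initially oldest items are positively correlated at small times.

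We show that random eviction never creates such a correlation. This lets us analyze `M2S` far from equilibrium, even when popularities differ by many orders of magnitude.

Section 2 sets up the problem, Section 3 summarizes the results, and Section 4 reviews earlier work. Section 5 describes the algorithm. The theorems are stated in Section 6, evaluated in Section 7, and proved in the Appendix.

## 2 Problem Formulation

### 2.1 Items and Users

There are $c$ items with true popularities $r_1\ge\dots\ge r_c>0$, summing to 1. A suggestion set $S$ has size $s$, where $1\le s<c$. Its precision is $\mathrm{prec}(S)=|\{i\in S:r_i\ge r_s\}|/s$. As in [19], a user who is shown $S$ selects item $i$ with probability
$$(1-p)r_i+p\,\frac{r_i1_{i\in S}}{\sum_{j\in S}r_j},$$
where $p<1$ is the imitation probability. We assume that users arrive as a Poisson process, and choose the unit of time so that its rate is $1/(1-p)$.

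The initial set $S_0$ is arbitrary and deterministic. We write $\mu_t$ for the law of the set $S(t)$, and put $X_i=1_{i\in S(t)}$ and $x_i(t)=\mathbb E X_i$.

### 2.2 Dependence and Convergence

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. A law $\mu$ on sets is *strongly Rayleigh* if $\sum_S\mu(S)z^S$ is stable, where $z^S=\prod_{i\in S}z_i$. Such a law is negatively associated: increasing functions of disjoint groups of items have nonpositive covariance [2].

Let $Q_q$ be the law that includes each item $i$ independently with probability $q_i$. Let $D$ denote relative entropy, and $\mathrm{kl}$ its Bernoulli version. If $\mu$ has marginals $x$, then
$$D(\mu\|Q_q)=D(\mu\|Q_x)+\sum_i\mathrm{kl}(x_i\|q_i).\tag{1}$$
The quantity $D(\mu\|Q_x)$ measures the total dependence among the items.

The mixing time $t_{\rm mix}(\varepsilon)$ is the first time at which $\mu_t$ is within total variation distance $\varepsilon$ of its limit for every $S_0$. A sequence of systems has *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)\to1$ for each fixed $\varepsilon\in(0,1)$. The letter $K$ denotes positive absolute constants, which may change from line to line.

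## 3 Summary of Results

First, $\mu_t$ is strongly Rayleigh for all $r$, $s$, $S_0$, and $t$ (Theorem 1). The other results rest on this.

Second, the items are close to independent in two senses. A fluid model predicts the whole vector $x(t)$ with $\ell^1$ error at most 2, and hence the mean precision with error at most $1/s$ (Theorem 2). The total dependence stays below the logarithm of a simple function of the initial set, plus 2 (Theorem 3). Both bounds hold for all time.

Third, we determine the speed of convergence for every $r$ when $c\ge2s$ (Theorem 4). It is governed by an eviction rate $\lambda$ and a variance $\sigma^2$, both computed from $r$ and $s$. The spectral gap has order $\lambda$, and the mixing time has order $\lambda^{-1}\log(2+\sigma^2)$. An explicit equation locates the mixing time up to an error of order $\lambda^{-1}\log\log s$.

It follows that cutoff holds when $\sigma^2$ grows faster than every power of $\log s$, and fails when $\sigma^2$ is bounded. We do not settle cutoff between these two regimes.

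## 4 Related Work

`M2S` has the same dynamics as random cache replacement, whose product-form equilibrium goes back to Gelenbe [11]. Fricker et al. [9] gave a fixed-point approximation of this equilibrium. The fluid model is due to Tsukada et al. [18] and was extended by Gast and Van Houdt [10]. The sharpest transient error bounds that we know are those of Allmeier and Gast [1]. For a much wider class of systems, they bound each item's error by $O(1/c)$ and give a higher-order correction. Their constants depend on the time horizon and on a bound for the scaled rates. Our bound concerns the sum of the errors and depends on neither.

For uniform $r$, the chain is the Bernoulli–Laplace model, whose cutoff was established by Diaconis and Shahshahani [7]; see also Lacoin and Leblond [13]. Recent extensions treat several urns [12] and an Ehrenfest urn with two speeds [16]. Caputo et al. [4] proved entropy decay for site-dependent rates that are nearly equal. For arbitrary $r$, comparison with the basis-exchange walk [6] gives decay at rate $s^{-1}\sum_{i\ge s}r_i$, which can be too small by a factor of order $s$. We know of no earlier determination of the gap or the mixing time for general $r$, and no cutoff result for Zipf popularity.

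Borcea et al. [2] proved that symmetric exclusion preserves the strong Rayleigh property. Asymmetric exclusion need not do so. Purbhoo [15] found a family of asymmetric stability preservers, which in general do not conserve probability. Theorem 1 is a short deduction from his result, once `M2S` is recognized as a member of that family on sets of size $s$.

The use of negative dependence to prove cutoff appears in Salez [17], for symmetric exclusion with reservoirs. We also use Yau's relative entropy method [20], with a reference law designed for this chain, and the entropy contraction theorem of Caputo et al. [5].

## 5 Algorithm

### 5.1 Move-to-Set

> `M2S`
> *When a user selects an item $i\notin S$:*
> *choose $j$ uniformly from $S$*
> $S\leftarrow S+i-j$

Imitating users never change $S$. Thus $S(t)$ is a Markov chain with transitions
$$S\to S+i-j\quad\text{at rate } r_i/s,\qquad i\notin S,\ j\in S.\tag{2}$$
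It leaves $S$ at rate $\nu(S)=\sum_{i\notin S}r_i$. It is reversible with respect to $\pi(S)\propto\prod_{i\in S}r_i$ [19]. We denote its semigroup by $P_t$. From here on we use only (2), so $r$ need not be normalized.

### 5.2 The Fluid Model

For a mass $0<m\le s$, define $y(t)$ by $y_i(0)=(m/s)1_{i\in S_0}$ and
$$y_i'=r_i(1-y_i)-\ell y_i,\qquad \ell=\frac1m\sum_jr_j(1-y_j).\tag{3}$$
The solution stays in $[0,1]^c$ and has sum $m$. The usual model has $m=s$. We also need $m=s-\frac12$.

## 6 Analytical Results

### 6.1 Negative Dependence

**Theorem 1.** *For all $r$, $s$, $S_0$, and $t$, the following hold.*

1. ***No mutual reinforcement.*** *The law $\mu_t$ is strongly Rayleigh.*
2. ***Counts.*** *For every set $A$ of items, $|S(t)\cap A|$ is distributed as a sum of $s$ independent Bernoulli variables.*

**Proof.** See Appendix A.1. □

In particular, $b_{ij}:=-\mathrm{Cov}(X_i,X_j)\ge0$ for $i\ne j$. Since $\sum_iX_i$ is constant,
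$$\sum_{j\ne i}b_{ij}=x_i(1-x_i).\tag{4}$$
Hence, for any real coefficients $\alpha_i$,
$$\mathrm{Var}\Big(\sum_i\alpha_iX_i\Big)=\sum_{i<j}b_{ij}(\alpha_i-\alpha_j)^2\le2\sum_i\alpha_i^2x_i.\tag{5}$$

### 6.2 Closeness to Independent Items

**Theorem 2.** *For all $r$, $s$, $S_0$, $t$, and $0<m\le s$,*
$$\sum_{i=1}^c|x_i(t)-y_i(t)|\le2+s-m.$$

**Proof.** See Appendix A.2. □

When $m=s$ the errors sum to zero, so their total over any set of items is at most 1 in absolute value. Hoeffding's inequality and Theorem 1 then give the following.

**Corollary 1.** *Let $m=s$ and $F(t)=s^{-1}\sum_{i:r_i\ge r_s}y_i(t)$. Then $|\mathbb E\,\mathrm{prec}(S(t))-F(t)|\le1/s$, and*
$$\Pr\{|\mathrm{prec}(S(t))-F(t)|\ge\varepsilon+1/s\}\le2e^{-2s\varepsilon^2}.$$

The next result controls the joint law of all the items.

**Theorem 3.** *For all $r$, $s$, $S_0$, and $t$,*
$$D(\mu_t\|Q_{x(t)})\le2+\log^+\Big(\nu(S_0)\sum_{j\in S_0}\frac1{r_j}\Big).$$

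**Proof.** See Appendix A.3. □

A logarithm is unavoidable, because the left side is at least $-\log Q_{x(t)}(|S|=s)$. For uniform $r$ and $c=2s$, this lower bound tends to $\frac12\log s+O(1)$, while the theorem gives $2+2\log s$.

### 6.3 Convergence Time

Define $\lambda>0$, $\theta$, $\sigma^2$, and $k$ by
$$\theta_i=\frac{r_i}{r_i+\lambda},\qquad\sum_i\theta_i=s-\frac12,\qquad\sigma^2=\sum_i\theta_i(1-\theta_i),\qquad k=\lceil\sigma^2\rceil.$$
Roughly, $k$ counts the places in the list that remain contested in equilibrium. Let
$$\varphi_i(t)=\min\Big\{e^{-(\lambda+r_i)t},\ \frac{e^{-2(\lambda+r_i)t}}{\theta_i}\Big\},$$
and let $t_*\ge0$ be the unique solution of
$$\sum_{i=c-k+1}^{c}\varphi_i(t_*)=1.\tag{6}$$

**Theorem 4.** *Suppose $c\ge2s$. The following hold for every $r$.*

1. ***Spectral gap.*** *The gap lies between $\lambda/K$ and $5\lambda$.*
2. ***Order of the mixing time.***
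$$\frac{\log(2+\sigma^2)}{K\lambda}\le t_{\rm mix}(1/4)\le\frac{K\log(2+\sigma^2)}{\lambda}.$$
3. ***Location.*** *We have $\frac18\log k\le\lambda t_*\le\log k$. For $0<\varepsilon\le1/4$,*
$$t_*-\frac K\lambda\log\frac1\varepsilon\le t_{\rm mix}(1-\varepsilon)\le t_{\rm mix}(\varepsilon)\le t_*+\frac K\lambda\Big(\log\log(s+2)+\log\frac1\varepsilon\Big).$$

**Proof.** See Appendix A.4. □

**Corollary 2.** *Consider a sequence of systems with $c\ge2s$. If $\log\sigma^2/\log\log(s+2)\to\infty$, there is cutoff at $t_*$. If $\sigma^2$ is bounded, there is no cutoff.*

The first claim follows from item 3. The second follows from items 1 and 2 and the standard bound [14]
$$t_{\rm mix}(\varepsilon)\ge\frac{\log(1/(2\varepsilon))}{\mathrm{gap}}.\tag{7}$$

## 7 Evaluation for Example Distributions

We evaluate the formulas as $s\to\infty$, with $c\ge2s$. Dividing a time by $1-p$ gives the expected number of users.

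**Uniform popularity.** Here $\lambda+r_i=1/(s-\frac12)$, and $k$ has order $s$. Cutoff occurs at $s\min\{\log s,\frac12\log c\}$, in agreement with [7], [13].

**Zipf popularity.** Let $r_i\propto i^{-\alpha}$ and $c=\lceil s^\beta\rceil$, with fixed $\alpha,\beta>1$. Riemann sums give
$$\sigma^2\sim\frac s\alpha,\qquad\frac1\lambda\sim\zeta(\alpha)\Big(\frac{\alpha s}\pi\sin\frac\pi\alpha\Big)^\alpha.$$
The last $k$ items have $\theta_i$ of order $s^{-\alpha(\beta-1)}$. By (6), cutoff occurs at
$$t_*\sim\min\Big\{1,\frac{1+\alpha(\beta-1)}2\Big\}\frac{\log s}\lambda.$$
For $\alpha=2$ this is $\frac23\min\{1,\beta-\frac12\}\,s^2\log s$. A larger catalog therefore slows convergence until $c$ reaches about $s^{1+1/\alpha}$, and has no first-order effect beyond that.

**Geometric popularity.** The tag data in [19] decay roughly geometrically. If $r_i\propto\rho^i$ with fixed $\rho<1$, then $\sigma^2$ is bounded and $\lambda$ has order $r_s$. The mixing time has order $1/r_s$, and there is no cutoff.

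## 8 Concluding Remarks

Random eviction prevents suggested items from reinforcing one another. This reduces the transient analysis of `M2S` to that of its fluid model, for any popularity distribution. It remains open whether $\sigma^2\to\infty$ alone implies cutoff, and whether the $\log\log s$ term can be removed. The cases $c<2s$ and non-Poisson arrivals are also of interest.

## Appendix

### A.1 Proof of Theorem 1

*Item 1.* We use [15, Proposition 4.4]. Let $Z$ be a real matrix with nonnegative off-diagonal entries. Define an operator on multiaffine polynomials by
$$\delta_Zz^S=\sum_{j\in S}\Big(Z_{jj}z^S+\sum_{i\notin S}Z_{ij}z^{S+i-j}\Big).$$
The proposition states that, for $t\ge0$, $\exp(t\delta_Z)$ maps stable polynomials to stable polynomials or zero.

Take $Z_{ij}=r_i/s$ for $i\ne j$, and $Z_{jj}=r_j-s^{-1}\sum_ir_i$. If $|S|=s$, then $\sum_{j\in S}Z_{jj}=-\nu(S)$. In degree $s$, the operator $\delta_Z$ is therefore the forward operator of (2). The generating polynomial of $\mu_t$ equals $\exp(t\delta_Z)z^{S_0}$, and so is stable.

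*Item 2.* Set $z_i=z$ on $A$ and $z_i=1$ elsewhere. By Hurwitz's theorem the resulting polynomial is stable. It has nonnegative coefficients and degree at most $s$, so its roots are real and nonpositive. It thus factors into Bernoulli generating functions. □

### A.2 Proof of Theorem 2

Put $\bar\ell=\mathbb E\nu(S(t))/s$. By (2) and (4),
$$x_i'=r_i(1-x_i)-\bar\ell x_i-e_i,\qquad e_i=\frac{\mathrm{Cov}(X_i,\nu)}s=\frac1s\sum_{j\ne i}b_{ij}(r_j-r_i).$$
Since $b_{ij}\ge0$,
$$\sum_i|e_i|\le\frac2s\sum_ir_ix_i(1-x_i)\le2\bar\ell.$$
Let $\delta=x-y$. Subtracting (3) gives
$$\delta_i'=-(r_i+\bar\ell)\delta_i+(\ell-\bar\ell)y_i-e_i,\qquad m(\ell-\bar\ell)=\sum_jr_j\delta_j+(s-m)\bar\ell.$$
Multiply the first equation by the sign of $\delta_i$ and sum over $i$. Because $y\ge0$ has sum $m$, the terms $\sum_jr_j|\delta_j|$ cancel in the resulting bound. For almost every $t$,
$$\|\delta\|_1'\le\bar\ell\,(2+s-m-\|\delta\|_1).$$
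The claim follows from $\|\delta(0)\|_1=s-m$. □

### A.3 Proof of Theorem 3

We compare $\mu_t$ with a moving product law. For a positive vector $a$, write
$$a^+=\max_ia_i,\qquad a^-=\min_ia_i,\qquad A=\sum_ia_iX_i,\qquad\bar A=\sum_ia_ix_i.$$
Let $a(t)$ solve
$$a_i'=(a_i+r_i)(L-a_i),\qquad L=\min\Big\{a^+,\frac{\bar A+a^+-a^-}s\Big\}.$$
The right side is locally Lipschitz in $a$, and $a^-\le L\le a^+$. The solution therefore stays in its initial range and exists for all time. Almost everywhere, $(\log a^+)'\le L-a^+$ and $(\log a^-)'\ge L-a^-$. Thus
$$\big(\log(a^+/a^-)\big)'\le-(a^+-a^-).\tag{8}$$

Put $w_i=r_i/a_i$ and $q_i=w_i/(1+w_i)$. Then $(\log q_i)'=a_i-L$ and $(\log(1-q_i))'=Lw_i-r_i$. Consequently,
$$\mathbb E\,\partial_t\log Q_q=\bar A-sL+L\sum_jw_j(1-x_j)-\mathbb E\nu.\tag{9}$$

Let $H=D(\mu_t\|Q_q)$ and $f=\mu_t/Q_q$, and let $\mathcal L$ be the generator of (2). For $t>0$,
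$$H'=\mathbb E[\mathcal L\log f]-\mathbb E\,\partial_t\log Q_q.$$
Apply $\log z\le z-1$, and index each transition by the set at which it ends. This gives
$$\mathbb E[\mathcal L\log f]\le\frac1s\sum_jw_j\,\mathbb E[A(1-X_j)]-\mathbb E\nu.\tag{10}$$
By (4) and $b_{ij}\ge0$,
$$\mathbb E[A(1-X_j)]=\bar A(1-x_j)+\sum_{i\ne j}b_{ij}(a_i-a_j)\le(\bar A+a^+-a^-)(1-x_j).$$
Also $A\le sa^+$. Together these give $\mathbb E[A(1-X_j)]\le sL(1-x_j)$. Subtracting (9) from (10), we obtain
$$H'\le sL-\bar A\le a^+-a^-.$$
By (8), $H+\log(a^+/a^-)$ is nonincreasing.

Let $M=\sum_{j\in S_0}1/r_j$. Choose $a_j(0)=1/M$ on $S_0$, and $a_i(0)=\max\{\nu(S_0),1/M\}$ elsewhere. Then
$$H(0)=\sum_{j\in S_0}\log\Big(1+\frac{a_j(0)}{r_j}\Big)+\sum_{i\notin S_0}\log\Big(1+\frac{r_i}{a_i(0)}\Big)\le2.$$
The initial value of $\log(a^+/a^-)$ is $\log^+(\nu(S_0)M)$. Equation (1) completes the proof. □

### A.4 Proof of Theorem 4

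#### A.4.1 Preliminaries

Rescale the rates and time so that $\lambda=1$. Put
$$m=s-\tfrac12,\qquad\gamma_i=1+r_i=\frac1{1-\theta_i},\qquad v_i=\theta_i(1-\theta_i).$$
Under $Q_\theta$, the size of the set is an integer with mean $m$ and variance $\sigma^2$. Hence $\frac14\le\sigma^2<s$ and $1\le k\le s$. Conditioning this size to equal $s$ gives $\pi$.

We claim that
$$\gamma_i\le4\quad\text{for }i\ge c-k.\tag{11}$$
Otherwise $\theta_i>3/4$ for all $i\le c-k$, and
$$k-1<\sigma^2=m-\sum_i\theta_i^2<s-\tfrac12-\tfrac9{16}(2s-k).$$
This forces $k<6/7$, a contradiction. By (11), each term in (6) lies between $e^{-8t_*}$ and $e^{-t_*}$, which gives the stated bounds on $t_*$.

Let $W$ be the Wasserstein distance for the metric $d(S,S')=|S\setminus S'|$ on sets of size $s$. It dominates total variation distance.

#### A.4.2 Contraction

**Lemma 1.** *Let $\epsilon(t)=\min\{1,2e^{-t/K}\}$. For all laws $\mu,\mu'$ on sets of size $s$,*
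$$W(\mu P_t,\mu'P_t)\le\epsilon(t)W(\mu,\mu'),\qquad D(\mu P_t\|\pi)\le\epsilon(t)D(\mu\|\pi).$$

**Proof.** Take two sets at distance one, with common part $U$. Give both chains the same selections, item $i$ arriving at rate $r_i$. When $i\notin U$ arrives, choose uniformly among $s$ options. One option sends both sets to $U+i$. Each other option names an item $j\in U$, which is evicted from each set that does not already contain $i$.

Both chains follow (2), and their distance never increases. Until they meet, at time $\tau$, the common part makes each move $U\to U+i-j$ at rate $r_i/s$. Meeting occurs at rate $\nu(U)/s$.

We show that $\Pr(\tau\le11)\ge1/200$ from every initial $U_0$. For $s=1$ the meeting rate is $\sum_ir_i\ge\frac12$, which suffices. For $s\ge2$, let $E$ be an independent exponential time of rate $\zeta=(s-1)/s\ge\frac12$. Define
$$q=\Pr(\tau>E),\qquad g_i=\Pr(\tau>E,\ i\in U_E),\qquad h_i=\Pr(\tau<E,\ i\in U_{\tau-}).$$

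Before $\tau\wedge E$, item $i$ spends expected time $(q-g_i)/\zeta$ outside $U$, and enters at rate $\zeta r_i$. While it is inside, its eviction rate equals the meeting rate, so its expected number of evictions is $h_i$. Counting the beginnings and ends of its stays gives
$$1_{i\in U_0}+r_i(q-g_i)=g_i+2h_i.$$
Equivalently, $g_i=\theta_iq+(1-\theta_i)(1_{i\in U_0}-2h_i)$.

Put $\alpha=\sum_{i\in U_0}(1-\theta_i)$ and $\beta=\sum_{i\notin U_0}\theta_i=\alpha+\frac12$. Since $\sum_ig_i=(s-1)q$,
$$q\beta\le\alpha+\frac q2=2\sum_i(1-\theta_i)h_i\le2\beta(1-q)+2\,\mathbb E[Y1_{\tau<E}],\tag{12}$$
where $Y$ counts the distinct items outside $U_0$ that arrive before $E$.

Item $i$ arrives before $E$ with probability $\omega_i=r_i/(r_i+\zeta)\le2\theta_i$. Two distinct items $i,j$ both do so with probability
$$\omega_i\omega_j\,\frac{2\zeta+r_i+r_j}{\zeta+r_i+r_j}\le2\omega_i\omega_j.$$
Thus $\mathbb EY^2\le2\beta+8\beta^2\le12\beta^2$. The Cauchy–Schwarz inequality in (12) gives $1\le3(1-q)+7\sqrt{1-q}$, so $1-q\ge1/100$. Therefore $\Pr(\tau\le11)\ge1/100-e^{-11/2}\ge1/200$.

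The Markov property now gives $\Pr(\tau>t)\le\epsilon(t)$. Gluing the couplings along shortest paths proves the first inequality. It also couples any two rows of $P_t$ without increasing their distance.

For an irreducible reversible kernel with this last property, [5, Theorem 1] states that a contraction factor for $W$ is also a contraction factor for $D(\cdot\|\pi)$. This proves the second inequality. □

#### A.4.3 Linearizing the Fluid Model

For a vector $y$, put $\Delta(y)=\sum_iy_i(1-\theta_i)$, and write $\Delta(S)$ for $\Delta(1_S)$. If $y\in[0,1]^c$ has sum $m$, then
$$2\Delta(y)=\sum_i\big[y_i(1-\theta_i)+\theta_i(1-y_i)\big]\ge\sigma^2.\tag{13}$$

Define $\langle f\rangle=m^{-1}\sum_i\theta_if_i$ and $(Gf)_i=\gamma_i(\langle f\rangle-f_i)$. Then $G$ is an irreducible Markov generator on the items, reversible for the weights $v$. Its semigroup preserves $\sum_iv_if_i$ and contracts $\ell^1(v)$ and $\ell^2(v)$. We write $\|\cdot\|_v$ for the norm of $\ell^2(v)$. Every solution of $f'=Gf$ satisfies
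$$f_i(t)=f_i(0)e^{-\gamma_it}+\gamma_i\int_0^t\langle f(t-\tau)\rangle e^{-\gamma_i\tau}\,d\tau.\tag{14}$$

Let $y$ solve (3), and put $\kappa=\sigma^2/\Delta(y(0))\le2$. Define
$$\xi_i(0)=\kappa y_i(0)/\theta_i,\qquad\xi(t)=e^{tG}\xi(0),\qquad u(t)=\langle\xi(t)\rangle.$$
The vector $(\theta_i\xi_i/u)_i$ starts at $y(0)$ and has sum $m$. Differentiation shows that it solves (3). Hence
$$y_i=\frac{\theta_i\xi_i}u,\qquad\ell=1+\frac{u'}u,\qquad\Delta(y)=\frac{\sigma^2}u,\qquad y_i-\theta_i=-\frac{v_i(G\xi)_i}u.\tag{15}$$
In particular $y(t)\to\theta$. By Theorem 2, the marginals of $\pi$ are within $\ell^1$ distance $5/2$ of $\theta$.

**Lemma 2.** *Let $t_1=\max\{t_*,1\}$ and $T=t_1+1$. For every initial set:*

1. *We have $1-e^{-t}\le u(t)\le2$ for all $t$.*
2. *There is $z\in[0,1]^c$ with $\|y(T)-z\|_1\le16$ and $\sum_i\mathrm{kl}(z_i\|\theta_i)\le64(1+\log^+\sigma)^2$.*

**Proof.** *Item 1.* The upper bound follows from (13) and (15). For the lower bound, put $n_i=v_i\xi_i(0)$. Then $0\le n_i\le2$ and $\sum_in_i=\sigma^2$.

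Let $\psi(t)=e^{tG}(\gamma/m)$ and $h(t)=\langle\psi(t)\rangle$. We have $\sum_iv_i\psi_i=1$, and $\langle f\rangle$ is the inner product of $f$ with $\gamma/m$ in $\ell^2(v)$. Self-adjointness gives
$$h(2t)=\|\psi(t)\|_v^2=\sigma^{-2}+\|\psi(t)-\sigma^{-2}\|_v^2.\tag{16}$$
Thus $h$ is nonincreasing and at least $\sigma^{-2}$. (This is an instance of the monotonicity of renewal densities studied by Brown [3].) By (14), $\psi_i(t)\ge(1-e^{-t})/\sigma^2$. Therefore $u(t)=\sum_in_i\psi_i(t)\ge1-e^{-t}$.

*Item 2.* Define
$$V(t)=\sigma^{-2}\sum_iv_ie^{-\gamma_it},\qquad N(t)=\sigma^{-2}\sum_in_ie^{-\gamma_it}.$$
By (14) and the monotonicity of $h$,
$$1=\sum_iv_i\psi_i(t)\ge\sigma^2h(t)(1-V(t)).$$
Since $V(t)\le e^{-t}$, equation (16) gives
$$\|\psi(t)-\sigma^{-2}\|_v^2\le2V(2t)/\sigma^2\qquad(t\ge\tfrac12).\tag{17}$$

The numbers $\varphi_i=\varphi_i(t_1)$ are nondecreasing in $i$. Both $n$ and $v$ have entries at most 2 and sum at most $k$. By (6),
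$$\sum_in_i\varphi_i\le2,\qquad\sum_iv_i\varphi_i\le2.\tag{18}$$
Put $\rho=(\log^+\sigma)/t_1$. Since $\varphi_i\ge e^{-2\gamma_it_1}$, both $V(2t_1)$ and $N(2t_1)$ are at most $\min\{1,2/\sigma^2\}\le2e^{-2\rho t_1}$. Jensen's inequality then gives
$$V(\tau),\,N(\tau)\le2e^{-\rho\tau}\qquad(0\le\tau\le2t_1).\tag{19}$$

Variation of constants gives $\xi(t_1)=f+\eta$, where
$$f_i=\xi_i(0)e^{-\gamma_it_1},\qquad\eta=\sigma^2\int_0^{t_1}(-N'(\tau))\,\psi(t_1-\tau)\,d\tau.$$
By (17), (19), and integration by parts, the $\ell^2(v)$ distance from $e^{G/2}\eta$ to the constant vectors is at most
$$2\sigma e^{-\rho t_1}\int_0^{t_1}(-N'(\tau))e^{\rho\tau}\,d\tau\le2+4\log^+\sigma.$$

Let $J=\{i:\theta_i<e^{-\gamma_it_1}\}$. On $J$ we have $\gamma_i\le2$. By (18),
$$\sum_{i\in J}\theta_if_i=\sum_{i\in J}\gamma_in_i\varphi_i\le4,\qquad\|f1_{J^c}\|_v^2\le2\sum_{i\notin J}n_i\varphi_i\le4.$$
Now write
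$$G\xi(T)=e^GG(f1_J)+Ge^G(f1_{J^c}+\eta).$$
The first term has $\ell^1(v)$ norm at most $2\sum_{i\in J}\theta_if_i\le8$. The operator $Ge^{G/2}$ annihilates constants and has norm at most 1 on $\ell^2(v)$. So the second term has $\ell^2(v)$ norm at most $4+4\log^+\sigma$.

Since $u(T)\ge\frac12$, equation (15) gives $y(T)=\theta+g+\tilde g$, with
$$\|\tilde g\|_1\le16,\qquad\sum_ig_i^2/v_i\le64(1+\log^+\sigma)^2.$$
Obtain $z$ by clipping each coordinate of $\theta+g$ to $[0,1]$. Clipping increases neither the distance to $y_i(T)$ nor the distance to $\theta_i$. Finally, $\mathrm{kl}(z_i\|\theta_i)\le(z_i-\theta_i)^2/v_i$. □

#### A.4.4 From Marginals to the Joint Law

**Lemma 3.** *Let $\mu$ be a law on sets of size $s$ with marginals $x$, and let $z\in[0,1]^c$. There is a law $\mu'$ on sets of size $s$ such that*
$$W(\mu,\mu')\le\|x-z\|_1,\qquad D(\mu'\|\pi)\le D(\mu\|Q_x)+\sum_i\mathrm{kl}(z_i\|\theta_i).$$

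**Proof.** Draw $S$ from $\mu$ and modify its items independently. If $z_i<x_i$, delete $i$, when present, with probability $1-z_i/x_i$. If $z_i>x_i$, add $i$, when absent, with probability $(z_i-x_i)/(1-x_i)$.

The resulting set $\tilde S$ has marginals $z$, and $\mathbb E|S\triangle\tilde S|=\|x-z\|_1$. The same operation sends $Q_x$ to $Q_z$. By data processing and (1), the law of $\tilde S$ satisfies the claimed entropy bound with $Q_\theta$ in place of $\pi$.

The laws $Q_\theta(\cdot\mid|S|=n)$ are stochastically increasing in $n$ [8]. Monotone couplings therefore provide a kernel that sends each of them to $\pi$ by adding or deleting exactly $|n-s|$ items. This kernel sends $Q_\theta$ to $\pi$. Apply it to $\tilde S$ to obtain $S'$.

Data processing gives the entropy bound. Also $|\tilde S\triangle S'|=\big||\tilde S|-s\big|\le|S\triangle\tilde S|$, so $d(S,S')\le|S\triangle\tilde S|$. □

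#### A.4.5 The Upper Bound in Item 3

We first arrange for the very popular items to be present. By (15) and Lemma 2, $\int_1^2\ell\,dt\le1+\log4<3$. Choose $t_0\in[1,2]$ with $\ell(t_0)\le3$.

Let $B=\{i:r_i>2s\}$. On $B$ we have $\theta_i>1-1/(2s)$, so $|B|<s$. Moreover, $\sum_{i\in B}(1-y_i(t_0))\le3/2$. Theorem 2 gives $\mathbb E|B\setminus S(t_0)|\le4$. Thus $\mu_{t_0}$ is within $W$-distance 4 of a law supported on sets that contain $B$.

Fix such a set $S$, and restart the chain and the fluid model from it. We have $\nu(S)\le\sum_{i\notin B}\gamma_i\theta_i\le3s^2$.

To apply Theorem 3, consider an auxiliary chain started at $S$, in which each $r_j$ with $j\in S$ is raised to $\max\{r_j,s^{-2}\}$. Let $\tilde\mu$ be its law at time $T$, with marginals $\tilde x$. Theorem 3 gives
$$D(\tilde\mu\|Q_{\tilde x})\le2+\log(3s^5).$$
On 1-Lipschitz functions the two generators differ by at most $1/s$. By Lemma 1, $P_t$ preserves this class of functions. Duhamel's formula gives $W(\tilde\mu,P_T(S,\cdot))\le T/s\le2$, since $T\le2+\log s$.

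Take $z$ from Lemma 2. By Theorem 2, $\|\tilde x-z\|_1\le4+\frac52+16$. Lemma 3, applied to $\tilde\mu$, produces a law within $W$-distance 25 of $P_T(S,\cdot)$. Its entropy relative to $\pi$ is at most $K\log^2(s+2)$.

Average over $S$. By convexity and Lemma 1, there is a law $\mu'$ with
$$W(\mu_{t_0+T},\mu')\le29,\qquad D(\mu'\|\pi)\le K\log^2(s+2).$$
Run both laws for a further time $a$. Lemma 1 and Pinsker's inequality yield
$$\|\mu_{t_0+T+a}-\pi\|_{\rm TV}\le Ke^{-a/K}\log(s+2).$$
Since $t_0+T\le t_*+4$, the upper bound follows.

#### A.4.6 The Lower Bound in Item 3

Let $I=\{c,c-2,c-4,\dots\}$ have $\lceil k/2\rceil$ elements, and start from
$$S_0=I\cup\{1,\dots,s-|I|\}.$$
Pair each $i\in I$ with $i-1$. Because $c\ge2s$, these partners lie outside $S_0$. By (11), all paired items have $\gamma\le4$.

The numbers $1-\theta_i$ are nondecreasing, and the weights $\theta_i\le1$ sum to more than $s-1$. Hence $\sum_{i<s}(1-\theta_i)\le\sigma^2$. It follows that $\Delta(S_0)\le k+\sigma^2\le6\sigma^2$, so $\kappa\ge1/6$.

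Fix $t\ge1$. By (14) and (15),
$$y_i(t)=\frac{\kappa y_i(0)e^{-\gamma_it}+\theta_i\beta(\gamma_i)}{u(t)},\qquad\beta(\gamma)=\gamma\int_0^tu(t-\tau)e^{-\gamma\tau}\,d\tau.\tag{20}$$
Lemma 2 gives $\frac12\le u(t)\le2$. It also gives $0\le\beta\le2$ and $|\beta'|\le4$ on $[1,4]$.

Put $\alpha_i=\min\{1,e^{-\gamma_it}/\theta_i\}$ and $\Phi=\sum_{i\in I}\varphi_i(t)$. Consider the linear statistic
$$Y(X)=\sum_{i\in I}\alpha_i\Big(X_i-\frac{\theta_i}{\theta_{i-1}}X_{i-1}\Big).$$
Its coefficients have absolute value at most 1, and $Y(\theta)=0$. The intervals $[\gamma_i,\gamma_{i-1}]$ lie in $[1,4]$ and have disjoint interiors. Since $y_i(0)\ge\frac12$ on $I$, equation (20) gives
$$Y(y(t))\ge\frac\Phi{24}-2\sum_{i\in I}|\beta(\gamma_i)-\beta(\gamma_{i-1})|\ge\frac\Phi{24}-24.$$
By Theorem 2, the means of $Y$ under $\mu_t$ and $\pi$ differ by at least $\Phi/24-29$.

Both $\alpha_i^2e^{-\gamma_it}$ and $\alpha_i^2\theta_i$ are at most $\varphi_i(t)$. By (20), the squared coefficients of $Y$, weighted by either $y(t)$ or $\theta$, sum to at most $12\Phi$. Inequality (5) also holds for $\pi$, by letting $t\to\infty$. With Theorem 2, it bounds both variances by $24\Phi+5$.

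Chebyshev's inequality now gives
$$\|\mu_t-\pi\|_{\rm TV}\ge1-K/\Phi.$$
The set $I$ carries at least half of the sum in (6). Thus $\Phi\ge e^a/2$ when $t=t_*-a$. Taking $a=K\log(1/\varepsilon)$ proves the lower bound if $t_*-a\ge1$. Otherwise the bound is trivial after increasing $K$.

#### A.4.7 Items 1 and 2

By Lemma 1, $P_t$ contracts Lipschitz constants by the factor $2e^{-t/K}$. Applying this to a nonconstant eigenfunction gives $\mathrm{gap}\ge1/K$.

For the other direction, let $R=|S\setminus\{c\}|$ under $Q_\theta$, and put $\omega=\Pr(R=s)/\Pr(R=s-1)$. Under $\pi$, item $c$ is present with probability $x_c=r_c/(r_c+\omega)$. The test function $X_c$ has Dirichlet form $r_c(1-x_c)$ and variance $x_c(1-x_c)$. Hence $\mathrm{gap}\le r_c+\omega$.

Since $\theta_c<\frac12$, we have $r_c<1$. The law of $R$ is log-concave, so $\Pr(R=s-j)\le\omega^{-j}$. If $\omega\ge4$, then
$$\mathbb ER\ge s-\sum_{j\ge1}j4^{-j}=s-\tfrac49>m,$$
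which is impossible. This proves item 1.

For sets of size $s$, we have $\|1_S-\theta\|_1=2\Delta(S)-\frac12$, and therefore $d(S,S')\le\Delta(S)+\Delta(S')$. By (15), Lemma 2, and Theorem 2,
$$\mathbb E\Delta(S(t))\le2\sigma^2+\tfrac52\qquad(t\ge1).$$
The same bound holds under $\pi$. Hence $W(\mu_1,\pi)\le4\sigma^2+5$, and Lemma 1 gives the upper bound in item 2.

Finally, (7) and items 1 and 3 give
$$t_{\rm mix}(1/4)\ge\max\{\tfrac15\log2,\ \tfrac18\log k-K\},$$
which proves the lower bound in item 2. □
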